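# Long Messages First: A Minimax Analysis of Bit Schedules for One-Pass Federated Learning of Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive quantization schemes for federated learning disagree on whether bits should be spent early or late. We study this question over all quantizers and all learning algorithms, for a Gaussian single-index model in dimension $d$ with a smooth, noisy link of generative exponent $k\ge3$. Each client holds one sample and speaks once, and client $t$ sends $b_t$ bits. For every schedule with $\sqrt d\le b_t\le d^{1-\varepsilon}$, monotone or not, the minimax error is governed by the running sum of the weights $b_t^{k-1}/d^k$. The error is at least of order $\min\{1,d^2/B'\}$ and at most of order $d^2/B''$, where $B'$ and $B''$ count the bits sent after this sum exceeds $d^{-\varepsilon}$ and $C\log^k d$, respectively. Unless the total weight lies between these thresholds, the descending order is therefore optimal among all orders up to a constant factor. The ascending order can be polynomially worse. The converse rests on showing that, below the first threshold, the posterior stays close to a strongly log-concave measure. For noisy sparse parities, we also show that the best descending schedule can need polynomially fewer bits than the best ascending one.

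## I. Introduction

Quantized federated learning (FL) has to divide a communication budget among the stages of training. AdaQuantFL [2] raises the precision over time. Qu, Song and Tsui [1] reached the opposite rule, FedDQ, by tying the precision to the shrinking range of the updates. Both rules come from minimizing an upper bound for one algorithm. Experiments point to critical periods in which compression is especially harmful [3]. Wang and Mahoney [4] proved two-sided bounds under general precision schedules for SGD with stochastic rounding on a linear model, where the better direction depends on whether the iterates are averaged. These results leave open whether the order of the bits matters when the quantizer and the algorithm are both unrestricted.

We address this question for single-index models, the standard test case for non-convex feature learning. Training such a model consists of a search phase followed by refinement [5], and the cost of the search depends on the generative exponent $k$ [6], [7]. Fisher information arguments [8] show that $B$ bits leave an error of order at least $\min\{1,d^2/B\}$, but they do not see the search phase. The closest lower bounds are those of Dudeja and Hsu [9], which follow work of Dagan and Shamir [10]. They concern total communication, and they cover single-index models when the signal-to-noise ratio decays with $d$. None of these bounds depends on the order of the messages.

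This paper has three contributions. Throughout, clients hold one sample each and speak once.

1) For smooth, noisy links with $k\ge3$ and message lengths in $[\sqrt d,d^{1-\varepsilon}]$, we bound the minimax error of every schedule from both sides. The two bounds differ only in constants and in the threshold, $d^{-\varepsilon}$ or $C\log^kd$, at which the search ends.

2) In the same setting, and outside the window between these thresholds, sorting the lengths in descending order is optimal up to a constant factor. The ascending order can lose a power of $d$, and an equal split of the same bits can fail altogether.

3) For noisy $k$-sparse parities with $K\gtrsim\log d$ clients, a descending schedule attains the unquantized rate with $K+O(d\log d)$ bits. Every ascending or constant schedule needs $\Omega(dK^{1-1/k})$ bits.

## II. Preliminaries

### A. Federated Learning of a Single-Index Model

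There are $K$ clients, each holding an independent sample $(x,y)$. The input is $x\sim\gamma=N(0,I_d)$, and the label depends on $x$ only through $\langle\theta,x\rangle$, where $\theta$ is an unknown unit vector. Let $\rho$ be the law of $y$, and let $P_0=\gamma\otimes\rho$. We write the law of a sample as
$$dP_\theta=(1+h_\theta)\,dP_0,\qquad h_\theta(x,y)=h(y,\langle\theta,x\rangle).$$
The link $h$ is known, does not depend on $d$, and satisfies $\int h(y,s)\rho(dy)=0$ for all $s$. Its Hermite coefficients are $\zeta_j(y)=\mathbb E_{s\sim N(0,1)}[h(y,s)\mathrm{He}_j(s)]$.

### B. Quantization and Bit Schedules

A *schedule* is a sequence of positive integers $\mathbf b=(b_1,\dots,b_K)$. Client $t$ sends $b_t$ bits, which may be any function of its sample, all earlier messages and shared randomness. This includes any quantized update computed from the current global model. The server then outputs a unit vector $\hat\theta$, with error
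$$\mathrm{err}=1-\langle\hat\theta,\theta\rangle^2 .$$
The minimax error $R(\mathbf b)$ is the infimum of all $\eta$ for which some protocol has $P_\theta(\mathrm{err}\le\eta)\ge2/3$ for every $\theta$.

Constants, including those hidden in $\lesssim$, depend only on $h$ and on a fixed $\varepsilon\in(0,1/2]$. The dimension $d$ is sufficiently large.

## III. Intuitive and Theoretical Analysis

### A. Intuitive Analysis

The following heuristics motivate the results and are not used in the proofs.

1) Late in training, the model is correlated with $\theta$. Each bit can report one noisy coordinate of a useful gradient, so $B$ bits give error about $d^2/B$, however they are divided into messages.

2) Early in training, no useful direction is known. A client can instead report its label and about $b$ input coordinates. The signal appears in products of $k$ coordinates, so this message carries about $(b/d)^k$ nats. Locating $\theta$ within these coordinates takes about $b$ nats. The message thus completes a fraction $b^{k-1}/d^k$ of the search, which is superlinear in $b$.

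Long messages should therefore come first. The difficulty in proving a matching converse is that an unfinished search may already have revealed far more than $\sqrt d$ nats. If later clients could turn that information into correlation with $\theta$, short messages would finish the search cheaply. A bound on mutual information alone does not exclude this, so we control the shape of the posterior.

### B. Theoretical Analysis

**Assumption 1.** *The function $1+h$ is bounded above and bounded away from zero. It is smooth in $s$, and $s^i\partial_s^jh(y,s)$ is bounded for each $i\ge0$ and $j\ge1$.*

**Assumption 2.** *The generative exponent is $k\ge3$, that is, $\zeta_0=\dots=\zeta_{k-1}=0$ and $\mathbb E\zeta_k^2>0$.*

**Assumption 3.** *Every length satisfies $\sqrt d\le b_t\le d$.*

For an example, take a smooth bump function $\beta_0\ge0$ and put
$$\sigma(s)=c\,(-1)^ke^{s^2/2}\beta_0^{(k)}(s),\tag{1}$$
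with $c>0$ small. Integration by parts shows that the Hermite coefficients of $\sigma$ vanish below degree $k$ and that the $k$-th is positive. The binary neuron with $\mathbb E[y|x]=\sigma(\langle\theta,x\rangle)$ satisfies Assumptions 1 and 2.

Define the weight of the first $\tau$ messages and the remaining budget by
$$W_\tau=\sum_{t\le\tau}\frac{b_t^{k-1}}{d^k},\qquad B_{>\tau}=\sum_{t>\tau}b_t .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0\le\tau\le K$. Suppose that $W_\tau\le d^{-\varepsilon}$ and that $b_t\le d^{1-\varepsilon}$ for $t\le\tau$. If $\theta$ is uniform on the sphere, then every protocol satisfies, for all $\eta\in(0,1)$,*
$$P(\mathrm{err}\le\eta)\lesssim d^{-\varepsilon}+\frac{\eta}{1-\eta}\Big(d^{-\varepsilon}+\frac{B_{>\tau}}{d^2}\Big).\tag{2}$$

The proof is in the Appendix. The first $\tau$ lengths may come in any order. Their bits, which can number up to $d^{k/2+1-\varepsilon}$, do not appear in (2).

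The bound tells us to accumulate weight while spending as few bits as possible. The weight per bit is $b^{k-2}/d^k$, which increases with $b$. This leads to the descending order.

## IV. Design and Convergence Proof

### A. Design of the Protocol

The basic operation is a quantized *power step*. Given a unit vector $v$, a client forms
$$\Gamma=\zeta_k(y)\big[\mathrm{He}_{k-1}(\langle v,x\rangle)\,x-(k-1)\mathrm{He}_{k-2}(\langle v,x\rangle)\,v\big].$$
To use $b\le d$ bits, it takes a shared uniformly random set $S$ of $b$ coordinates and shared standard Cauchy thresholds $U_i$. It sends $\mathbf 1\{\Gamma_i>U_i\}$ for $i\in S$. The server computes
$$\hat\Gamma_i=\pi(1+U_i^2)\big(\mathbf 1\{\Gamma_i>U_i\}-\mathbf 1\{0>U_i\}\big).$$
For a group of clients using $B'$ bits in total, let $V$ be $d/B'$ times the sum of their vectors $\sum_{i\in S}\hat\Gamma_ie_i$. The step replaces $v$ by $V/|V|$.

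Given $\tau$, choose the dyadic range of lengths $[m,2m)$ that carries the most weight among the first $\tau$ clients. Put $r=\lfloor m/(C_1\log d)\rfloor$, with $C_1$ a large constant. Only clients in this range take part in the first two stages.

1) *Search.* Draw a shared random subspace $E$ of dimension $r$. Each client sends $\zeta_k(y)$ and the $r$ coordinates of $x$ in $E$, clipped at $\pm d$ and rounded to accuracy $d^{-k}$. The server maximizes the average of $\zeta_k(y)\sigma(\langle v,x\rangle)$ over unit vectors $v\in E$, with $\sigma$ as in (1).

2) *Amplification.* Run $O(\log d)$ power steps, using $r$ bits per client.

3) *Refinement.* Run one power step using all bits of the clients $t>\tau$.

### B. Convergence Proof

**Theorem 2.** *Let Assumptions 1–3 hold. If $W_\tau\ge C\log^kd$ for a sufficiently large constant $C$, then $R(\mathbf b)\lesssim d^2/B_{>\tau}$.*

*Proof.* Let $\Lambda$ be a large constant. The chosen range contains at least $cW_\tau d^k/(r^{k-1}\log^kd)$ clients. The first two stages will use $O(\Lambda d^k/r^{k-1})$ clients, so there are enough when $C$ is large.

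Use $n=\lceil\Lambda d^k/r^{k-1}\rceil$ clients for the search. By the Hermite expansion, the search objective has mean
$$a\langle\theta,v\rangle^k+O(|\langle\theta,v\rangle|^{k+1}),\qquad a>0 .$$
With probability $1-o(1)$, the projection of $\theta$ on $E$ has squared norm in $[r/2d,\,2r/d]$. Since $\zeta_k$ is bounded and $\sigma$ is Lipschitz, symmetrization and contraction bound the expected uniform deviation of the objective by
$$O(\sqrt{r/n})=O\big(\Lambda^{-1/2}(r/d)^{k/2}\big).$$
Rounding contributes a lower-order term, and clipping occurs with probability $o(1)$. Hence, with probability at least $0.95$, the maximizer satisfies $\langle\theta,v\rangle^2\ge q_0:=r/4d$.

Gaussian integration by parts gives $\mathbb E\Gamma=(\mathbb E\zeta_k^2)\langle\theta,v\rangle^{k-1}\theta$. Given $\Gamma_i$, the variable $\hat\Gamma_i$ has mean $\Gamma_i$ and second moment $\pi(|\Gamma_i|+|\Gamma_i|^3/3)$, whose expectation is bounded. Thus $V=\mathbb E\Gamma+e$, where
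$$\mathbb E|e|^2\lesssim d^2/B'.\tag{3}$$
When every client uses $r$ bits, Cauchy–Schwarz over $S$ also gives $\mathbb E\langle e,\theta\rangle^2\lesssim dr/B'$.

Suppose that $\langle\theta,v\rangle^2\ge q_j:=2^jq_0$ and $q_j\le1/4$. Use $B'=\Lambda2^{j/2}d^2q_j^{2-k}$ bits, rounded up to a multiple of $r$. For any small fixed $c>0$, Markov's inequality gives
$$|e|^2\le cq_j^{k-2},\qquad\langle e,\theta\rangle^2\le cq_j^{k-1},$$
except with probability $O(2^{-j/2}/\Lambda)$. Since $|\mathbb E\Gamma|^2\gtrsim q_j^{k-1}$, the new vector has squared correlation at least $2q_j$. The failure probabilities are summable. Since $k\ge3$, the numbers of clients sum to $O(\Lambda d^k/r^{k-1})$.

Refinement therefore starts from $\langle\theta,v\rangle^2\ge1/4$ with probability at least $0.9$. Its error is $O(|e|^2)$, and (3) completes the proof. ∎

Let $B$ be the total number of bits, and let $B(u)=\sum_{t:W_t>u}b_t$.

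**Corollary 1.** *Under Assumptions 1 and 2, every schedule with $\sqrt d\le b_t\le d^{1-\varepsilon}$ satisfies*
$$\min\Big\{1,\frac{d^2}{B(d^{-\varepsilon})}\Big\}\lesssim R(\mathbf b)\lesssim\min\Big\{1,\frac{d^2}{B(C\log^kd)}\Big\}\tag{4}$$
*for a sufficiently large constant $C$. Moreover:*

*(a) If $W_K\le d^{-\varepsilon}$, every order of the lengths has minimax error $1-O(d^{-\varepsilon})$.*

*(b) If $W_K\ge2C\log^kd$, the descending order has minimax error $O(d^2/B)$, and every order has minimax error $\Omega(d^2/B)$. This part allows lengths up to $d$.*

*Proof.* For (4), apply each theorem with the largest $\tau$ for which $W_\tau$ is at most the stated threshold. A single message has weight at most $1/d$, so rounding only affects $C$. Part (a) is Theorem 1 with $\tau=K$.

In (b) we have $B\ge d^2W_K\ge d^2$, and the lower bound is Theorem 1 with $\tau=0$. In descending order, the shortest prefix containing half of the bits contains at least half of the weight. It leaves at least $B/2-d$ bits, so Theorem 2 gives the upper bound. ∎

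## V. Comparisons and Discussions

### A. Reordering a Given Schedule

Fix $a\in(1/2,1]$ and $\varepsilon<\min\{1/2,(k-2)(a-1/2)\}$. Take long messages of about $d^a$ bits with total weight about $3C\log^kd$, and about $d^{(k+1)/2-\varepsilon}$ short messages of $\lceil\sqrt d\rceil$ bits. The short messages contain almost all of the bits but have weight $O(d^{-\varepsilon})$.

Corollary 1(b) and Theorem 1, the latter applied with $\varepsilon/2$, give the following comparison. All three rows use the same number of clients and the same number of bits.

| Schedule | Minimax error |
|---|---|
| Descending | $\Theta(d^{\varepsilon-(k-2)/2})$ |
| Ascending | $\Omega(d^{-(k-2)(1-a)}/\log^kd)$ |
| Equal split | $1-o(1)$ |

For $a=1$, the first two rows differ by a factor of almost $d^{(k-2)/2}$.

### B. Choosing the Lengths Freely

The preceding comparison treats the lengths as given, for example by the clients' bandwidths. If they can be chosen freely in a single-index model, then $d$-bit messages throughout are optimal up to constants once $B\ge 2Cd^2\log^kd$. In a sparse model, however, even the best ascending schedule loses.

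Let $x$ be uniform on $\{\pm1\}^d$, let $y\in\{\pm1\}$, and let $\mathbb E[y|x]=a\chi_S(x)$ with $\chi_S=\prod_{i\in S}x_i$. Both $a\in[1/4,1/2]$ and the set $S$, of fixed size $k\ge2$, are unknown. The loss is the squared $L^2$ error of the estimated regression function. Assumptions 1–3 are not imposed here.

**Theorem 3.** *There is $C_0=C_0(k)$ such that, for $K\ge C_0\log d$, a descending schedule with at most $K+C_0d\log d$ bits attains loss $C_0/K$ with probability $2/3$. For every fixed $C$, a nondecreasing schedule that attains loss $C/K$ with probability $2/3$ for all $(a,S)$ has $\Omega_{k,C}(dK^{1-1/k})$ bits.*

*Proof.* The first $O(\log d)$ clients send their samples. These identify $S$ by Hoeffding's inequality and a union bound. Each remaining client sends $y\chi_S(x)$, and the server averages.

For the converse, let $P_0$ be the law with $a=0$, and let $A$ be the set of samples producing a given message. Hypercontractivity (T1 in the Appendix) and Hölder's inequality give the level-$k$ inequality
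$$\sum_S\mathbb E_0[y\chi_S\mid A]^2\lesssim\log^k(e/P_0(A)).$$
The right side has mean $O(b^k)$ for a $b$-bit message. Likelihood ratios lie in $[1/2,3/2]$. By the chain rule, the KL divergence $D(P_0\Vert P_{a,S})$ between the laws of the first $\tau$ messages, averaged over $S$, is $O(\sum_{t\le\tau}(b_t/d)^k)$.

Put $K'=\lfloor cK\rfloor$ and $\tau=K-K'$, with $c=c(C)$ small. Monotonicity gives $b_t\le B/K'$ for $t\le\tau$. Take $a=1/4$ and $a'=a+3\sqrt{C/K}$. If $B$ is a sufficiently small multiple of $dK^{1-1/k}$, then for some $S$ both prefix laws are within total variation $0.05$ of the null law.

The two full transcripts are then within total variation $0.1+O(\sqrt{K'}\,|a-a'|)<1/3$. An estimator with the claimed loss would distinguish them with probability $2/3$, a contradiction. ∎

For $K\asymp d\log d$, descending needs $O(d\log d)$ bits, while ascending needs $\Omega(d^{2-1/k})$.

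## VI. Conclusion

For smooth, noisy single-index models with $k\ge3$ and lengths in $[\sqrt d,d^{1-\varepsilon}]$, the value of a schedule is described by (4). Outside the threshold window, long messages should come first. This supports the direction proposed in [1] through a different mechanism, namely the increasing returns to message length during search.

The analysis does not close the window between $d^{-\varepsilon}$ and $\log^kd$. It also leaves open lengths below $\sqrt d$, lengths near $d$ within an unfinished search, and clients with many samples or repeated participation. Our search stage is not computationally efficient.

## Appendix

This appendix proves Theorem 1. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for the $L^2(P_0)$ norm. A quantity is *negligible* if it is smaller than every power of $1/d$. The vectors $Z_0,Z_1,\dots$ are independent standard Gaussians, independent of everything else.

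We use four published results.

* **T1 (hypercontractivity [11]).** A Hilbert-valued polynomial $F$ of degree $n$ in Gaussians or uniform signs satisfies $\|F\|_{L^p}\le(p-1)^{n/2}\|F\|_{L^2}$ for $p\ge2$.
* **T2 (Caffarelli [12]).** A probability density $e^{-V}$ with $V-|z|^2/4$ convex, possibly taking the value $+\infty$, is the image of $\gamma$ under a $\sqrt2$-Lipschitz map. It therefore satisfies Gaussian concentration and a Poincaré inequality with absolute constants.
* **T3 (Pisier [13]).** A Lipschitz map $F$ into a finite-dimensional normed space satisfies $\|F(Z_0)-\mathbb EF\|_{L^p}\le\frac\pi2\|\nabla F(Z_0)[Z_1]\|_{L^p}$.
* **T4 (Latała [14]).** For a tensor $A$ of fixed order $n$ and $p\ge2$, we have $\|A[Z_1,\dots,Z_n]\|_{L^p}\lesssim\sum_{\mathcal J}p^{|\mathcal J|/2}\|A\|_{\mathcal J}$. The sum is over partitions of the indices, and $\|A\|_{\mathcal J}$ is the largest contraction of $A$ with one unit tensor per block.

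**Reductions.** We condition on the protocol's randomness. Given the past, a message is then a partition of the sample space into cells. For $t\le\tau$, merge every cell of $P_0$-measure below $4^{-b_t}$ into the largest cell. Since $\tau\le d^k$, this changes the transcript with negligible probability. Let $\mathcal P_t$ be conditional expectation under $P_0$ given the resulting partition.

Write $\theta=g/|g|$ with $g\sim\gamma$. Choose a smooth positive function $\varphi$ that equals $a^{-1/2}$ on $[1/4,4]$ and is locally constant outside $[1/8,8]$. Put
$$f_z(x,y)=h\big(y,\ \varphi(|z|^2/d)\langle z,x\rangle/\sqrt d\big).$$
On the shell $\mathcal S=\{d/4\le|z|^2\le4d\}$ we have $f_z=h_{z/|z|}$. Until the last step, we draw samples from $(1+f_g)P_0$. This changes the experiment with probability at most $e^{-cd}$.

**Operators.** Let $\delta_v=\langle v,x\rangle-\partial_v$, acting on functions of $x$. Let $\delta^n$ be the tensor of $n$-fold products of the commuting operators $\delta_{e_i}$, and let $\delta^n[U]$ be its contraction with a tensor $U$. If $\psi_i$ is the component of $\psi$ of Hermite degree $i$ in $x$, put
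$$[\psi]_n^2=\sum_i(1+i)^n\|\psi_i\|^2 .$$
For a unit tensor $U$, the operator $\delta^s[U]$ maps degree $i$ to degree $i+s$ with norm at most $\sqrt{(i+s)!/i!}$. Hence
$$[\delta^s[U]\psi]_{n-s}\lesssim[\psi]_n.\tag{5}$$

For $z\in\mathcal S$, write $\theta=z/|z|$ and $v^\perp=v-\langle v,\theta\rangle\theta$. Put $\tilde h=sh'-h''$, which also has no Hermite component below degree $k$. Direct differentiation gives
$$\begin{aligned}
|z|\,\nabla f_z[v]&=\delta_{v^\perp}h'_\theta,\\
|z|^2\nabla^2f_z[v,w]&=\delta_{v^\perp}\delta_{w^\perp}h''_\theta-\langle v^\perp,w^\perp\rangle\tilde h_\theta-\langle v,\theta\rangle\delta_{w^\perp}h'_\theta-\langle w,\theta\rangle\delta_{v^\perp}h'_\theta .
\end{aligned}\tag{6}$$

In Lemmas 1 and 2, $\mathcal P$ is either some $\mathcal P_t$, with $\beta=b_t$, or the inner product with a unit vector of $L^2(P_0)$, with $\beta=1$.

**Lemma 1.** *For fixed $n$ and all $p\ge2$,*
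$$\|\mathcal P\delta^n\psi\|\lesssim\beta^{n/2}[\psi]_n,\qquad
\big(\mathbb E\|\mathcal P\delta_{Z_1}\cdots\delta_{Z_n}\psi\|^p\big)^{1/p}\lesssim(\beta+p)^{n/2}[\psi]_n .$$

*Proof.* For an inner product, the first bound follows from (5). For a message, put $Q_U=\delta^n[U]1$. Expanding the identity $e^{\delta_v}\psi(x)=e^{\langle v,x\rangle-|v|^2/2}\psi(x-v)$ for polynomials, and extending by density, gives
$$\delta^n[U]\psi=\sum_{j\le n}\frac{(-1)^j}{j!}\langle\nabla_x^jQ_U,\nabla_x^j\psi\rangle .$$
Every cell $A$ has measure at least $4^{-\beta}$. Hölder's inequality with exponent $\beta$ and T1 give $\mathbb E_0[|\nabla_x^jQ_U|^2\mid A]\lesssim\beta^n$ for unit $U$. Apply Cauchy–Schwarz on $A$, maximize over $U$, and average over the cells. This proves the first bound.

For the second bound, regard $\mathcal P\delta^n\psi$ as a tensor with one extra index for the range of $\mathcal P$. Contracting this index with a Gaussian multiplies the desired moment by a factor comparable to $\sqrt p$. If a partition $\mathcal J$ has $s$ indices outside the block of the extra index, then $|\mathcal J|-1\le s$. Its partition norm is $O(\beta^{(n-s)/2}[\psi]_n)$, by the first bound and (5). Now apply T4. ∎

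Let $G_0=\{d/2\le|z|^2\le2d\}$. Call a probability measure $\lambda$ *regular* if it satisfies the hypothesis of T2, has $\lambda(G_0)\ge1/2$, and has a mean of squared norm at most $2\sqrt d$.

**Lemma 2.** *Let $\lambda$ be regular, let $g\sim\lambda$, and let $z=g+aZ_0$ with $0\le a\le1/10$. Let $2\le p\le d^{1-\varepsilon/2}$ and $r=(\beta+p)/d$. For $j=0,1,2$,*
$$\big(\mathbb E\|\mathcal P\nabla^jf_z[Z_1,\dots,Z_j]\|^p\big)^{1/p}\lesssim r^{j/2}(r+d^{-1/2})^{(k-j)/2}.\tag{7}$$

*Proof.* By T2, $z$ is an $O(1)$-Lipschitz image of a Gaussian, and $P(z\notin\mathcal S)\le e^{-cd}$. Since $p\le d^{1-\varepsilon/2}$, this event contributes negligibly to all moments below.

For an independent copy $z'$, sub-Gaussianity and the bound on the mean give $\mathbb E|\langle z,z'\rangle|^n\lesssim d^{n/2}$. Thus $\mathbb E|\langle\theta,\theta'\rangle|^n\lesssim d^{-n/2}$.

Let $F$ be $h$, $\tilde h$ or one of their derivatives, with no Hermite component below degree $n$. The degree-$i$ components of $F_\theta$ and $F_{\theta'}$ have inner product $\|F_i\|^2\langle\theta,\theta'\rangle^i$. Consequently, for every bounded scalar or vector weight $w(z)$ and fixed $j$,
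$$[\mathbb E\,w(z)F_\theta]_j^2\lesssim d^{-n/2}.\tag{8}$$

We now iterate T3, following Adamczak and Wolff [15]. Let $\chi$ be a smooth cutoff in $|z|^2/d$ that equals one on $\mathcal S$ and vanishes for $|z|^2<d/8$. Put
$$X_j=\chi(z)\,d^{-j/2}\,\mathcal P\delta_{Z_1}\cdots\delta_{Z_j}h^{(j)}_\theta,\qquad N_j=(\mathbb E\|X_j\|^p)^{1/p}.$$
By Lemma 1 and (8), the mean of $X_j$ over $z$ has $L^p$ norm $O(r^{j/2}d^{-(k-j)/4})$.

Differentiating $h_\theta^{(j)}$ in $z$ along $v$ produces $\delta_{v^\perp}h_\theta^{(j+1)}/|z|$. In T3, the vector $v^\perp$ is conditionally Gaussian with covariance $O(I)$. By Jensen's inequality, it may be replaced by a constant multiple of $Z_{j+1}$. The derivative of $\chi$ contributes negligibly. Therefore
$$N_j\lesssim r^{j/2}d^{-(k-j)/4}+N_{j+1}.$$
Lemma 1 gives $N_k\lesssim r^{k/2}$, so $N_j$ is bounded by the right side of (7). The same argument applies to $\tilde h$.

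Finally, substitute into (6), using Jensen's inequality to remove the projections. For $j=2$, the last three terms contribute $O(\sqrt r\,(r+d^{-1/2})^{k/2})$. This is within (7) because $1/d\le r\lesssim1$. ∎

**Lemma 3.** *If $\lambda$ is regular and $t\le\tau$, then $\|\mathcal P_t\,\mathrm{Cov}_{z\sim\lambda}(z,f_z)\|^2\lesssim b_t\,d^{-(k+1)/2}$.*

*Proof.* Put $\bar D=\mathbb E_\lambda\nabla f_z$ and write $f_z=\langle\bar D,z\rangle+R_z$. On $\mathcal S$, equation (6) gives $\nabla f_z=(\delta h'_\theta-\theta\tilde h_\theta)/|z|$. Lemma 1 and (8) then give $\|\mathcal P_t\bar D\|^2\lesssim b_td^{-(k+1)/2}$. The covariance matrix of $\lambda$ has bounded operator norm, so the linear part satisfies the claim.

For a unit vector $u\in L^2(P_0)$, apply the Poincaré inequality twice, followed by Lemma 2 with $\beta=1$ and $p=2$:
$$\mathrm{Var}\langle u,R_z\rangle\lesssim\mathbb E|\langle u,\nabla f_z-\bar D\rangle|^2\lesssim\mathbb E|\langle u,\nabla^2f_z\rangle|^2\lesssim d^{-(k+2)/2}.$$
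Hence $\|\mathrm{Cov}(z_i,R_z)\|^2\lesssim d^{-(k+2)/2}$ for each coordinate $i$. The sum over $i$ is $O(d^{-k/2})$, which suffices because $b_t\ge\sqrt d$. ∎

**Typical points.** Divide the first $\tau$ clients into $O(\log d)$ classes $m\in\{\sqrt d,2\sqrt d,4\sqrt d,\dots\}$, according to $m/2<b_t\le m$. Set
$$\alpha=\frac{\varepsilon}{6k},\qquad\kappa=d^{-\alpha},\qquad D=\Big\lceil\frac{k+1}{2\alpha}\Big\rceil .$$
For class $m$, put
$$q=m/\kappa^2,\qquad p=m/\kappa^3,\qquad\omega=(p/d)^k .$$
If the class has $n_m$ clients, the hypotheses of Theorem 1 give
$$n_m\omega\lesssim md^{-\varepsilon/2},\qquad p/d\lesssim d^{-5\varepsilon/6}.\tag{9}$$

Write $T_t(z)=\mathcal P_tf_z$ and $\mathbf Z=(Z_0,Z_1,Z_2)$. Call $(g,\mathbf Z)$ *admissible* for client $t$ if the following hold at each point $z=g+\kappa\sqrt i\,Z_0$, $0\le i\le D$:

* The functions $T_t(z)$, $\nabla T_t(z)[Z_1]$, $\nabla T_t(z)[Z_2]$ and $\nabla^2T_t(z)[Z_1,Z_2]$ have $L^2(P_0)$ norm at most $C\sqrt\omega$.
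* The two first derivatives have sub-Gaussian norm, and the second derivative has sub-exponential norm, at most $C\sqrt{p/d}$ under $P_0$.

Call $g$ *typical* for client $t$ if admissibility fails with $\mathbf Z$-probability at most $e^{-2p}$.

**Lemma 4.** *If $C$ is large enough, the atypical points for any client $t\le\tau$ have measure at most $e^{-p}$ under every regular $\lambda$.*

*Proof.* By Markov's inequality, it suffices to bound the joint probability of inadmissibility by $e^{-3p}$. The first condition is handled by Lemma 2 and Markov's inequality for the $p$-th moment.

For the second condition, we may fix $z\in\mathcal S$. When treating the second derivative, we may also fix $Z_1$ with $|Z_1|\le2\sqrt d$. The excluded events have probability $e^{-cd}$. Each derivative then has the form $\langle Z,\mathcal P_t\Xi\rangle$ with $Z$ a fresh Gaussian. By (6), for unit $v$,
$$|\langle v,\Xi\rangle|\lesssim d^{-1/2}\,\Omega(x)\,(1+|\langle v^\perp,x\rangle|).$$
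Here $\Omega=1$ for a first derivative, and $\Omega=1+|\langle Z_1^\perp,x\rangle|/\sqrt d$ for the second.

Conditional expectation contracts Orlicz norms. The relevant norm of $\langle Z,\mathcal P_t\Xi\rangle$ is therefore an $O(d^{-1/2})$-Lipschitz function of $Z$. Cauchy–Schwarz on each cell gives $|\mathcal P_t\Xi|\lesssim\sqrt{b_t/d}\,(\mathcal P_t\Omega^2)^{1/2}$, and the last factor is sub-Gaussian. So the relevant Orlicz norm, taken jointly over $Z$ and the message, is $O(\sqrt{b_t/d})$. The same bound follows for the median over $Z$ of the conditional norm. Gaussian concentration finishes the proof. ∎

**Flat points.** Let $\ell_t(z)=\log(1+T_t(z))$, evaluated at the message actually sent. At a given time, let $H_m$ be the sum of the $\ell_t$ over the clients of class $m$ who have spoken, and let $H=\sum_mH_m$. The posterior of $g$ is
$$\nu=e^H\gamma/\mathcal Z,\qquad\mathcal Z=\int e^Hd\gamma .$$
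Call $g$ *flat* at that time if, for every class $m$ and every $z$ with $|z-g|\le\sqrt m$,
$$|H_m(z)|\le\kappa m,\qquad|\nabla H_m(z)|\le\kappa\sqrt m,\qquad\|\nabla^2H_m(z)\|_{\rm op}\le\kappa.\tag{10}$$

**Lemma 5.** *For each $t\le\tau$, the probability that the true $g$ is typical for clients $1,\dots,t$ but not flat at time $t$ is at most $\exp(-d^{1/3})$.*

*Proof.* Fix a class $m$.

*Step 1: deterministic bounds.* For fixed $i,j$, every $s\le\tau$ and every $z$,
$$|\nabla^j\Delta^i\ell_s(z)|\lesssim1.\tag{11}$$
To see this, apply $\nabla^j\Delta^i$ to a smooth function of finitely many inner functions $F$. The chain rule gives boundedly many terms. Each is a derivative of the outer function times a product of tensors $\nabla^{j'}\Delta^{i'}F$, with some indices of distinct factors contracted. By Cauchy–Schwarz, the norm of such a product is at most the product of the norms.

Now $f_z$ is a function of $\langle z,x\rangle/\sqrt d$ and $|z|^2/d$. Its partial derivatives are bounded by Assumption 1, and those involving the second argument vanish for $|z|^2>8d$. So $|\nabla^j\Delta^if_z|$ is bounded by a fixed polynomial in $|x|/\sqrt d$. This polynomial has bounded mean on every cell of measure at least $4^{-d}$. Composing with the logarithm proves (11).

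*Step 2: Gaussian directions.* Fix $i\le D$ and $j\in\{1,2\}$, condition on $(g,\mathbf Z)$, and put $z=g+\kappa\sqrt iZ_0$. For a client $s$ of class $m$, write $T=T_s(z)$ and $Y_s=\nabla^j\ell_s(z)[Z_1,\dots,Z_j]$. Thus $Y_s$ equals
$$\frac{\nabla T[Z_1]}{1+T}\qquad\text{or}\qquad\frac{\nabla^2T[Z_1,Z_2]}{1+T}-\frac{\nabla T[Z_1]\,\nabla T[Z_2]}{(1+T)^2}.$$
Admissibility for $s$ is determined by the past. Suppose that it holds.

The message has density $1+T_s(g)$ with respect to its null law, and $\mathbb E_0\nabla^jT=0$. The term linear in $\nabla^jT$ therefore has conditional mean
$$\mathbb E_0\Big[\nabla^jT[Z_1,\dots,Z_j]\,\frac{T_s(g)-T}{1+T}\Big]=O(\omega).$$
The product term has mean absolute value $O(\omega)$. Both terms have sub-exponential norm $O(\sqrt{p/d})$. Truncating the product term at one then shows that the conditional second moment of $Y_s$ is $O(\omega)$.

Put $L=d^{\varepsilon/4}$. By (9), the event $L|Y_s|>1$ contributes negligibly to the mean of $Y_s^2e^{L|Y_s|}$. Hence
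$$\mathbb E[e^{\pm LY_s}\mid\text{past}]\le e^{CL^2\omega}.$$
Since $n_mL^2\omega\lesssim m$, the sum of $Y_s$ over the admissible clients exceeds $C'p/L$ in absolute value with probability at most $e^{-2p}$.

Now apply Markov's inequality over the transcript. Outside an event of probability $O(\tau e^{-p})$, typicality of $g$ for clients $1,\dots,t$ implies, for all these $i$ and $j$,
$$P_{\mathbf Z}\Big(\big|\nabla^jH_m(g+\kappa\sqrt iZ_0)[Z_1,\dots,Z_j]\big|>C'p/L\Big)\le e^{-p}.\tag{12}$$

*Step 3: all points and directions.* We shift the Gaussians, as in variational proofs of norm bounds [16]. Take $|z-g|\le\sqrt m$, unit vectors $v_1,v_2$ and $1\le i\le D$. Shift $Z_0$ by $(z-g)/(\kappa\sqrt i)$, and shift $Z_1,Z_2$ by $\sqrt q\,v_1,\sqrt q\,v_2$. The total squared shift is at most $3q$. By Cauchy–Schwarz, the event in (12) now has probability at most $e^{(3q-p)/2}$, which is negligible.

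Let $F=\nabla^jH_m[v_1,\dots,v_j]$ and $u(a)=\mathbb EF(z+\sqrt aZ_0)$. Take expectations under the shifted law, using (11) on the exceptional event. This gives
$$|u(i\kappa^2)|\lesssim p/(Lq^{j/2}),\qquad1\le i\le D .$$
The heat equation and (11) give $|u^{(D)}|\lesssim\tau$. The $D$-th finite difference of $u$ with step $\kappa^2$ is therefore $O(\tau\kappa^{2D})=O(1/d)$. Solving for $u(0)$ gives $|F(z)|\lesssim p/(Lq^{j/2})$. Since $3\alpha<\varepsilon/4$, this is $o(\kappa\sqrt m)$ for $j=1$ and $o(\kappa)$ for $j=2$.

*Step 4: the value.* When $g$ is typical for $s$, the variable $\ell_s(g)$ is bounded, with conditional mean and second moment $O(\omega)$. An exponential moment bound and (9) give $|H_m(g)|\le\kappa^2m$, except with probability $2e^{-\kappa^2m/2}$. Together with the gradient bound, this proves (10). Since $\kappa^2m\ge d^{4/9}$, a union bound over the classes finishes the proof. ∎

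The next lemma turns these local bounds into a global statement. For each class $u$, and for $u=\infty$, put $\mathcal Z^{(u)}=\int\exp(\sum_{m\ge u}H_m)\,d\gamma$. Let $\xi=\exp(-d^{1/4})$.

**Lemma 6.** *Suppose that every point of $G$ is flat, that $\nu(G)\ge1-\xi$, and that $\sum_u\mathcal Z^{(u)}/\mathcal Z\le1/\xi$. Then some probability measure $\lambda$ satisfies the hypothesis of T2, $\nu|_G\le2\lambda$, and $\|\nu-\lambda\|_{\rm TV}\lesssim\xi$.*

*Proof.* For $z\in\mathbb R^d$, put $r=\mathrm{dist}(z,G)$ and
$$H^+(z)=\sum_{m>r^2}H_m(z)-\frac{r^2}8,\qquad A(z)=\sum_{m>r^2}\nabla H_m(z).$$
We claim that every $g\in G$ satisfies
$$H(g)\le H^+(z)+\langle A(z),g-z\rangle+|g-z|^2/4.\tag{13}$$
There are three kinds of class.

* If $m\le r^2$, then $H_m(g)\le\kappa m\le\kappa|g-z|^2$.
* If $m>r^2$ and $m\ge|g-z|^2$, the Hessian bound in (10) bounds $H_m(g)-H_m(z)-\langle\nabla H_m(z),g-z\rangle$ by $\kappa|g-z|^2$.
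* If $r^2<m<|g-z|^2$, then $z$ is within $\sqrt m$ of some point of $G$. The value and gradient bounds in (10) bound the same expression by $3\kappa|g-z|^2$.

These errors sum to at most $|g-z|^2/8$, since $\kappa\log d\to0$. Also $r\le|g-z|$. This proves (13).

Put $U(g)=|g|^2/4-H(g)$ on $G$, and let $U^*$ be the supremum of all affine functions that lie below $U$ on $G$. Inequality (13) says that
$$U(g)\ge|z|^2/4-H^+(z)+\langle z/2-A(z),\,g-z\rangle .$$
Thus $U^*$ is convex, $U^*\le U$ on $G$, and $U^*(z)\ge|z|^2/4-H^+(z)$ everywhere. The measure
$$\tilde\lambda(dz)=(2\pi)^{-d/2}\mathcal Z^{-1}e^{-|z|^2/4-U^*(z)}\,dz$$
therefore satisfies $\nu|_G\le\tilde\lambda\le e^{H^+}\gamma/\mathcal Z$.

Where $r^2<\sqrt d$, we have $H^+\le H$. Elsewhere, $H^+\le\sum_{m\ge u}H_m-\sqrt d/8$ for some $u$. Hence the mass of $\tilde\lambda$ lies between $1-\xi$ and $1+e^{-\sqrt d/8}/\xi\le1+\xi$. Normalize $\tilde\lambda$ to obtain $\lambda$. ∎

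**Proof of Theorem 1.** Let $\nu_t$ be the posterior after $t$ messages, and put $\mu_t=\mathbb E_{\nu_t}[g\,\mathbf 1\{|g|^2\le4d\}]$. Let $G_t$ consist of the points of $G_0$ that are typical for clients $1,\dots,t$ and flat at times $1,\dots,t$. These objects are functions of the transcript.

Let $t^*$ be the first time $t\le\tau$ at which one of the following fails, with $t^*=\infty$ if none does:
$$\nu_t(G_t)\ge1-\xi,\qquad\sum_u\mathcal Z_t^{(u)}/\mathcal Z_t\le1/\xi,\qquad|\mu_t|^2\le\sqrt d.\tag{14}$$
All three hold at time zero. For $t<t^*$, Lemma 6 supplies a measure $\lambda_t$. It puts almost all of its mass on $G_0$, and by concentration its mean differs negligibly from $\mu_t$. Hence $\lambda_t$ is regular. We bound the three ways in which (14) can fail.

*First condition.* The domination $\nu_{t-1}|_{G_{t-1}}\le2\lambda_{t-1}$, together with Lemmas 4 and 5, gives
$$P(t\le t^*,\ g\in G_{t-1}\setminus G_t)\lesssim e^{-d^{1/3}} .$$
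Summing over earlier times yields
$$\mathbb E\big[\mathbf 1\{t\le t^*\}\,\nu_t(G_t^c)\big]=P(t\le t^*,\ g\notin G_t)\lesssim d^ke^{-d^{1/3}}.\tag{15}$$
By Markov's inequality, this condition stops the process with negligible probability.

*Second condition.* The ratio $\mathcal Z_t^{(u)}/\mathcal Z_t$ has mean one. Indeed, it is the likelihood ratio, against the actual transcript law, of the experiment in which the classes below $u$ receive samples from $P_0$. So this condition also fails with negligible probability.

*Third condition.* The sequence $\mu_t$ is a martingale with $\mu_0=0$. For $t\le t^*$, Bayes' rule, the total variation bound in Lemma 6, and Lemma 3 give
$$\mathbb E\big[|\mu_t-\mu_{t-1}|^2\mid\text{past}\big]\lesssim\big\|\mathcal P_t\,\mathrm{Cov}_{\nu_{t-1}}(g\mathbf 1\{|g|^2\le4d\},f_g)\big\|^2\lesssim b_td^{-(k+1)/2}.$$
Since $b_t\ge\sqrt d$, these bounds sum to $O(\sqrt d\,W_\tau)$. Doob's inequality bounds the probability of stopping through this condition by $O(W_\tau)$. Altogether,
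$$P(t^*\le\tau)\lesssim d^{-\varepsilon}.\tag{16}$$

*From the posterior to the error.* Return to the original model on the sphere. Modify the protocol so that it halts with an arbitrary output if $t^*\le\tau$. Let $\Pi$ be its full transcript, and put $I=\mathbb E|\nabla_\theta\log P_\theta(\Pi)|^2$. The score is a sum of martingale differences. Hence $I=\sum_t\mathbb EJ_t$, where the conditional Fisher information satisfies $J_t\lesssim\|\mathcal P_t\nabla_\theta h_\theta\|^2$, and $J_t=0$ after halting.

As in [8], sub-Gaussianity of $\nabla_\theta h_\theta$ gives, for every message,
$$J_t\lesssim\sum_AP_0(A)\log(e/P_0(A))\lesssim b_t .$$
If $t\le\tau$ and $g\in G_t$, then admissibility at $i=0$ gives $\|\nabla T_t(g)\|^2\lesssim\omega$, because the median and the $L^2$ norm of the length of a Gaussian vector are comparable. In that case
$$J_t\lesssim d\omega\lesssim d^{1+\varepsilon/2}(b_t/d)^k .$$
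Using (15), $b_t\le d^{1-\varepsilon}$ and $W_\tau\le d^{-\varepsilon}$, we obtain
$$I\lesssim d^{2-\varepsilon}+B_{>\tau}.$$

Let $\vartheta$ be the angle between $\theta$ and $\hat\theta$. On the sphere, the vector field $\cot\vartheta\,\partial_\vartheta$ has divergence $(d-3)\cot^2\vartheta-1$. Integrate by parts against the smooth posterior density; the singularities at the poles contribute no boundary term for large $d$. Averaging over $\Pi$ gives
$$(d-3)\,\mathbb E\cot^2\vartheta-1\le\sqrt{I\,\mathbb E\cot^2\vartheta}.$$
Therefore
$$\mathbb E\cot^2\vartheta\le\frac2{d-3}+\frac I{(d-3)^2}\lesssim d^{-\varepsilon}+\frac{B_{>\tau}}{d^2}.$$
The event $\mathrm{err}\le\eta$ is the event $\cot^2\vartheta\ge(1-\eta)/\eta$. Markov's inequality and (16) now prove (2). ∎

## References

[1] L. Qu, S. Song and C.-Y. Tsui, "FedDQ: Communication-efficient federated learning with descending quantization," arXiv:2110.02291.

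[2] D. Jhunjhunwala, A. Gadhikar, G. Joshi and Y. C. Eldar, "Adaptive quantization of model updates for communication-efficient federated learning," *ICASSP*, 2021.

[3] S. Agarwal, H. Wang, K. Lee, S. Venkataraman and D. Papailiopoulos, "Accordion: Adaptive gradient communication via critical learning regime identification," *MLSys*, 2021.

[4] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074.

[5] G. Ben Arous, R. Gheissari and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *JMLR*, vol. 22, 2021.

[6] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," arXiv:2403.05529.

[7] N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro, "Learning single-index models via harmonic decomposition," arXiv:2506.09887.

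[8] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, vol. 21, 2020.

[9] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[10] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9 and 11.

[12] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Mathematics*, vol. 1206, 1986.

[14] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.*, vol. 34, 2006.

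[15] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Related Fields*, vol. 162, 2015.

[16] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, vol. 29, 2024.
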